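# Learning to Recycle: Choosing What a Krylov Solver Keeps Across a Sequence of Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations often solve a long sequence of positive-definite systems $A_tx=b_t$, and a standard way to accelerate them is to recycle a few vectors from each solve into the next. Existing theory bounds the cost of a solve once good vectors are available, but does not show that they will be found, or kept, when the matrices change. Can a solver with limited memory do about as well as if it had been given the best $r$ vectors in advance? We prove that it can, on every sequence. Deflated conjugate gradient with a new truncation rule and $O(r/\gamma)$ recycled vectors has total iteration count within a factor $1+\gamma$ of the classical bound for the best $r$-dimensional subspace in hindsight, plus an additive term. That term is independent of the dimension, the precision, and the number of systems, and logarithmic in the condition number. The guarantee extends to moving subspaces and, with no additional matrix-vector products, to moving low-rank preconditioners. The latter bound is optimal up to a constant among all randomized matrix-vector algorithms, even those with unlimited memory. In contrast, the usual rule of keeping the smallest Ritz vectors can be worse by an unbounded factor.

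## 1 Introduction

The conjugate gradient method (CG) is often slowed down by a small number of directions. Removing them by *deflation* can save most of the iterations (Nicolaides, 1987), but finding them is expensive. When many related systems must be solved, practitioners therefore extract candidate directions from one solve and reuse them in the next (Saad et al., 2000; Parks et al., 2006). This technique, *Krylov subspace recycling*, is widely used, yet it has received little convergence analysis (Soodhalter et al., 2020).

Khodak et al. (2024) proposed a standard by which to judge such methods: bound the total cost over the sequence, learning included, against the best choice in hindsight. They met this standard for a scalar relaxation parameter, with $\tilde O(T^{2/3})$ regret over $T$ systems. They set recycling aside as complementary, observing that it lacked iteration guarantees to compare against. Their discretization approach cannot supply one, because an $r$-dimensional subspace of $\mathbb R^n$ has $r(n-r)$ parameters.

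We show that the subspace can nevertheless be learned, at a cost that does not depend on $n$. The reason is that a slow run of CG produces evidence of what slowed it down. We turn that evidence into a decrease of a potential function, in proportion to the number of wasted iterations.

### 1.1 Core contributions

We consider two forms of recycling. The first is deflation. Let $\kappa$ bound the condition numbers of the matrices, and let $\bar w^2$ bound the condition numbers that remain after the comparator subspace is deflated. Our deterministic method matches the comparator's classical cost bound up to a factor $1+O(\gamma)$ and an additive term
$$O\big(\gamma^{-1}\bar w\,r\log(\kappa/\gamma)\big).$$
For constant $\gamma$, this term is what a single hard system can cost when solved from scratch. We need no assumption on the right-hand sides, no spectral gap, and no closeness of consecutive matrices. The comparator may also move, at a price logarithmic in the angles through which it turns (Theorem 2.1). This lets us compete with the best subspace *for each instance* on slowly varying or diagonally shifted sequences.

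Deflation spends one product with $A_t$ per recycled vector. Our second method avoids this by maintaining a preconditioner of the form identity plus low rank. It corrects both ends of the spectrum using only the products that CG has already computed (Theorem 3.1). We prove that its bound is optimal up to a constant (Theorem 4.1), and that standard Ritz-vector recycling admits no comparable guarantee (Theorem 4.2).

**Remark 1.1.** The upper bounds hold for every sequence, including one that depends on the solver's earlier outputs. They therefore apply after any split preconditioner, such as symmetric SOR with a learned parameter, with the comparator and tolerance measured in the transformed coordinates. They also apply to nonsymmetric systems through the normal equations.

### 1.2 Technical and theoretical contributions

1. We use an outlier bound for CG in reverse, to show that excess iterations force a proportional increase of a log-determinant that the solver can compute.
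2. We give an eviction rule under which a comparator of dimension $r$ loses at most an $r/(m+1)$ share of this increase when $m$ vectors are kept. The resulting ratio is the one familiar from paging.
3. We prove that $r$ small outlying eigenvalues cost any randomized algorithm $\Omega(wr\log\kappa)$ products, where $w^2$ is the condition number of the rest of the spectrum.

### 1.3 Related work and comparisons

To our knowledge, these are the first bounds on the total cost of limited-memory recycling that compete with the best subspace or low-rank preconditioner in hindsight on arbitrary sequences. Appendix A compares them with earlier work and identifies the ideas we borrow.

## 2 Learning the deflation subspace

We first describe the solver and the benchmark. We then show what a slow solve reveals and use this to design the learner.

### 2.1 Setup

At step $t=1,\dots,T$ we receive a symmetric positive-definite (SPD) matrix $A_t\in\mathbb R^{n\times n}$ of condition number at most $\kappa$ and a vector $b_t\ne0$. We must return $x$ with $\|A_tx-b_t\|\le\varepsilon\|b_t\|$, where $\varepsilon\in(0,1)$. Arithmetic is exact and $1\le r<n$. We write $\Pi_{\mathcal S}$ for the orthogonal projector onto a subspace $\mathcal S$, and set $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. Scalar functions of symmetric matrices act on their eigenvalues.

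For a subspace $\mathcal S$ with basis matrix $S$, let $R=I-S(S^\top AS)^{-1}S^\top A$. The *deflated matrix* $A^{\mathcal S}=AR=R^\top AR$ has kernel $\mathcal S$ and satisfies
$$v^\top A^{\mathcal S}v=\min_{u\in\mathcal S}\|v-u\|_A^2.\tag{1}$$
Deflated CG computes $x_0=S(S^\top AS)^{-1}S^\top b$, runs CG from zero on $A^{\mathcal S}z=b-Ax_0$ in $\mathcal S^\perp$, and returns $x_0+Rz$. The two systems have the same residual, and the run stops as soon as it meets the tolerance.

Let $w_t(\mathcal S)^2$ be the ratio of the extreme nonzero eigenvalues of $A_t^{\mathcal S}$. If $\dim\mathcal S\le r$, the Chebyshev estimate bounds the number of products with $A_t$, including those that form $A_tS$, by
$$U_t(\mathcal S)=r+1+\tfrac12w_t(\mathcal S)L,\qquad L=\log(2\sqrt\kappa/\varepsilon).$$
As in the CG analysis of Khodak et al. (2024), we compare the learner's actual iteration count with the comparator's condition-number bound.

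One subspace can be good for very different matrices. By (1), $w_t(\mathcal S)\le w$ whenever $w^{-2}(I-\Pi_{\mathcal S})\preceq A_t\preceq I$, so $\mathcal S$ need not be invariant under any $A_t$.

### 2.2 What a slow solve reveals

After $k$ steps on an SPD system $Bz=r_0$, CG has implicitly computed the compression of $B$ to $\operatorname{span}\{r_0,\dots,B^{k-1}r_0\}$. Its eigenvalues $\theta_1\le\dots\le\theta_k$ and orthonormal eigenvectors $y_j$ are the *Ritz pairs*. Obtaining them takes no further products.

**Lemma 2.1.** *Let $L>0$ and suppose the CG residuals satisfy $\|r_{k-1}\|>2e^{-L}\sqrt{\theta_k}\,\|r_0\|_{B^{-1}}$. Then for all $\beta>0$ and $w>1$,*
$$k-1-|\{j:\theta_j>\beta\}|\ \le\ \frac w2\Bigg(L+\sum_{\theta_j<\beta/w^2}\log\frac{12\beta}{w^2\theta_j}\Bigg).$$

Thus a run that takes much longer than $wL/2$ steps must contain outlying Ritz values. Each unit of the logarithmic sum accounts for at most $w/2$ of the extra steps.

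### 2.3 Competing with the best subspace in hindsight

The learner keeps a matrix $H\succeq I$ with $\operatorname{rank}(H-I)\le m$. Its large eigenvalues mark directions that have caused delay.

**Algorithm 1** (parameters $r,m,\eta,\Lambda$). Start with $H=I$. For each system:

1. Run deflated CG with $\mathcal W=\operatorname{range}(H-I)$. Let $k$ be the iteration count, $(\theta_j,y_j)$ the Ritz pairs, and $R$ the matrix of Section 2.1 for $\mathcal W$.
2. Set $k'=(k-r-1)_+$ and $w=2k'/(L+2\eta k')$. If $w\le1$, go to the next system.
3. Set $\beta=\theta_{k-r}$ and $J=\{j:\theta_j<\beta/w^2\}$. If $|J|>r$, go to the next system. Otherwise let $V$ have columns $\sqrt{\beta/\theta_j}\,Ry_j$ for $j\in J$.
4. *Insert:* set $H\leftarrow H+aVV^\top$, choosing $a>0$ so that $\log\det H$ increases by $\eta k'$.
5. *Cap:* set $H\leftarrow\min\{H,\Lambda\}$.
6. *Evict:* if $m<n$, let $\sigma$ be the $(m+1)$st largest eigenvalue of $H$ and set $H\leftarrow\max\{H/\sigma,1\}$.

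A solve uses at most $k+m$ products. In factored form the other vector operations cost $O(nm(k+m))$, the same order as deflation itself.

We measure the movement of a comparator by
$$d(\mathcal S,\mathcal S')=\sum_i\log\big(1+\sqrt\Lambda\,\sigma_i\big),$$
where the $\sigma_i$ are the singular values of $(I-\Pi_{\mathcal S})\Pi_{\mathcal S'}$. For subspaces of equal dimension these are the sines of the principal angles. Dropping a direction is free, and adding one costs at most $\log(1+\sqrt\Lambda)$.

**Theorem 2.1.** *Let $\gamma\in(0,\frac16]$ and $\bar w\ge1$. Run Algorithm 1 with $m\ge r/\gamma$, $\eta=\gamma/\bar w$, and $\Lambda=3\kappa/\gamma$. For all subspaces $\mathcal S_1,\dots,\mathcal S_T$ of dimension at most $r$ with $w_t(\mathcal S_t)\le\bar w$, the iteration counts satisfy*
$$\sum_{t=1}^Tk_t\le(1+6\gamma)\sum_{t=1}^TU_t(\mathcal S_t)+\frac{4\bar w}\gamma\sum_{t=1}^Td(\mathcal S_{t-1},\mathcal S_t),$$
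*where $\mathcal S_0=\{0\}$. For a fixed subspace the last term is at most $\frac{2\bar w}\gamma r\log(4\Lambda)$.*

The proof, in Appendix C, tracks $\log\det(S^\top H^{-1}S)$ for an orthonormal basis $S$ of the comparator. Insertion lowers this quantity by about $\eta$ times the number of wasted iterations. Eviction removes $\log\sigma$ from $m+1$ log-eigenvalues of $H$, but raises the quantity by at most $r\log\sigma$.

For a fixed comparator, $\bar w$ need not be known.

**Corollary 2.1.** *Let $\gamma\le\frac18$ and choose $m,\Lambda$ as above. At step $t$ use $\eta_t=r\log\Lambda/(\gamma\sum_{s\le t}k_s')$, making no update while the sum is zero. Then every $\mathcal S$ of dimension at most $r$ satisfies*
$$\sum_tk_t\le(1+8\gamma)\sum_tU_t(\mathcal S)+\frac{2r\log\Lambda}\gamma\big(1+\log(T\sqrt\kappa L)\big)\max_tw_t(\mathcal S).$$

### 2.4 Slowly varying and diagonally shifted sequences

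Let $w_t^*$ and $U_t^*$ be the minima of $w_t$ and $U_t$ over subspaces of dimension at most $r$. They describe an oracle that supplies the best subspace for every instance.

**Corollary 2.2.** *Use the parameters of Theorem 2.1 with $\bar w\ge e^\gamma\max_tw_t^*$.*

1. *Let $\delta_t$ be the logarithm of the ratio of the extreme eigenvalues of $A_{t-1}^{-1}A_t$. Then*
$$\sum_tk_t\le(1+6\gamma)e^\gamma\sum_tU_t^*+\frac{2\bar w}\gamma r\log(4\Lambda)\Big(1+\frac1\gamma\sum_{t\ge2}\delta_t\Big).$$
2. *Suppose $A_t=A+c_tI$ and $2r<n$. With $2r$ in place of $r$ in the algorithm and its parameters,*
$$\sum_tk_t\le(1+6\gamma)\sum_t(U_t^*+r)+\frac{4\bar w}\gamma r\log(4\Lambda).$$

For a conforming finite element discretization of $-\nabla\cdot(a_t\nabla u)$ we have $\delta_t\le2\|\log(a_t/a_{t-1})\|_\infty$. If $\log a_t$ is Lipschitz in time, the sum of the $\delta_t$ therefore stays bounded as the mesh or the time step is refined. In the second case the shifts are arbitrary, and the learner is not told what they are.

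## 3 Learning a preconditioner without extra products

We now use $H$ directly as a preconditioner, so that a solve uses exactly one product per iteration.

Call an SPD matrix $P$ *admissible at step $t$* if $\operatorname{rank}(P-I)\le r$, its eigenvalues lie in $[1/\Lambda,\Lambda]$, and the eigenvalues of $PA_t$ are at most one. The last condition fixes the scale of $A_t$, which the user chooses. Write $w_t(P)=\lambda_{\min}(PA_t)^{-1/2}$, and measure movement by
$$d(P,P')=\sum_i|\log\lambda_i(P^{-1}P')|.$$

Preconditioned CG is CG on $H^{1/2}A_tH^{1/2}$. From its Ritz pairs define $v_j=H^{1/2}y_j/\sqrt{\theta_j}$. These vectors are $A_t$-orthonormal and $H^{-1}$-orthogonal, with $v_j^\top H^{-1}v_j=1/\theta_j$. They are linear combinations of the search directions, so the products $A_tv_j$ are already available.

**Algorithm 2** (parameters $r,m,\eta,\gamma,\Lambda$). Start with $H=I$. For each system:

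1. Run CG from zero with preconditioner $H$, taking $k$ iterations.
2. Set $\ell=|\{j:\theta_j>e^{2\gamma}\}|$ and $k'=(k-1-\ell)_+$. Let $\tau$ be the largest number in $(0,1]$ with $\sum_j\log_+(\tau/\theta_j)\le\eta k'$.
3. *Raise:* unless more than $m+r$ Ritz values lie below $\tau$, set $H\leftarrow H+\sum_j(\tau-\theta_j)_+v_jv_j^\top$.
4. *Lower:* set $H^{-1}\leftarrow H^{-1}+\sum_j(e^{-\gamma}-1/\theta_j)_+(A_tv_j)(A_tv_j)^\top$.
5. *Clip* the eigenvalues of $H$ to $[1/\Lambda,\Lambda]$.
6. *Evict:* if $m<n$, let $s$ be the $(m+1)$st largest value of $|\log\lambda_i(H)|$. Move every $\log\lambda_i(H)$ toward zero by $s$, stopping at zero.

**Theorem 3.1.** *Let $\gamma\in(0,\frac14]$, $\bar w\ge1$, $\Lambda\ge1$, and $L'=\log(2\Lambda\sqrt\kappa/\varepsilon)$. Run Algorithm 2 with $m\ge8r/\gamma$ and $\eta=\gamma^2/(5\bar w)$. For all admissible $P_1,\dots,P_T$ with $w_t(P_t)\le\bar w$, the total number of matrix-vector products satisfies*
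$$\sum_{t=1}^Tk_t\le T+(1+4\gamma)\sum_{t=1}^T\tfrac12w_t(P_t)L'+\frac{7\bar w}{\gamma^2}\sum_{t=1}^Td(P_{t-1},P_t),$$
*where $P_0=I$.*

For a fixed $P$ the last sum is at most $r\log\Lambda$. Taking $\gamma\propto T^{-1/3}$ then gives regret $O(T^{2/3})$ in the usual sense, with $O(rT^{1/3})$ stored vectors. The two theorems complement each other. Deflation pays for setup products, but it is not charged when $A_t$ changes within the comparator subspace.

## 4 Lower bounds

Throughout this section let $w\ge2$, $\kappa\ge(4rw)^4$, and $\varepsilon\le\kappa^{-1/2}$. Define
$$e_s=\frac w{16}(L+s\log\kappa).$$

**Theorem 4.1.** *Fix $s_1,\dots,s_T\in\{0,\dots,r\}$. For all sufficiently large $n$ there is a distribution over sequences in which $A_t$ has $s_t$ eigenvalues in $[1/\kappa,w^{-2})$ and the rest in $[w^{-2},1]$, with the following property. Any randomized algorithm that accesses the matrices only through products, and solves each system with probability at least $\frac23$, makes at least $\frac12\sum_t(e_{s_t}-1)$ products in expectation.*

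To compare this with Theorem 3.1, let $P_t$ equal $A_t^{-1}$ on the $s_t$ outlying eigenvectors and the identity on their complement. With $\Lambda=\kappa$ it is admissible, and
$$w_t(P_t)\le w,\qquad L'\le3L,\qquad d(P_{t-1},P_t)\le(s_{t-1}+s_t)\log\kappa.$$
Algorithm 2 with $\gamma=\frac14$ and $\bar w=w$ therefore uses $O(\sum_te_{s_t})$ products. Both its cost per solve and its price for movement are optimal up to a constant. The same holds for Algorithm 1 when $r=O(wL)$.

The choice of truncation rule matters. The *Ritz rule* keeps the $m$ vectors with the smallest Ritz values of $A_t$ on the space searched during solve $t$, including the previously recycled vectors. Saad et al. (2000) use its harmonic variant.

**Theorem 4.2.** *There is a sequence alternating between two systems of condition number at most $2\kappa$, and a fixed subspace $\mathcal S$ of dimension $2r$ with $w_t(\mathcal S)\le\sqrt2\,w$, on which the Ritz rule with any $m\le e_r$ takes at least $e_r$ iterations per system. The same holds for the harmonic variant.*

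On this sequence Algorithm 1 uses $O(r+wL)$ products per system in the long run. For $w=r$ and $\varepsilon=\kappa^{-1/2}$, the Ritz rule is slower by a factor $\Omega(r)$.

## 5 Conclusion and limitations

A Krylov solver can learn what to recycle from its own iterations. On any sequence, $O(r)$ vectors suffice to come within a constant factor of the bound for the best $r$ in hindsight, at a learning cost that no algorithm can improve by more than a constant in the worst case.

Our benchmark is the comparator's condition-number bound. Its actual count can be smaller because of clustered eigenvalues or a good initial guess, and we do not compete with those gains. The limit of $m$ vectors concerns storage between solves, since the Krylov vectors are also stored during a solve. Theorem 3.1 needs the user to choose a scale, and the lower bound needs large $n$. We have not analyzed rounding errors or run experiments. A guarantee for recycled GMRES that avoids the normal equations remains open.

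## References

- O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.
- R. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 1989.
- K. Carlberg, V. Forstall, and R. Tuminaro. Krylov-subspace recycling via the POD-augmented conjugate-gradient method. *SIAM J. Matrix Anal. Appl.*, 2016.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.
- M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Y. Diouane, S. Gürol, O. Mouhtal, and D. Orban. Deflation-based spectral preconditioning for the conjugate gradient method on perturbed systems. arXiv:2610.28808, 2026.
- W. Gao, Y.-C. Chu, Y. Ye, and M. Udell. Gradient methods with online scaling. *COLT*, 2025.
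- S. Gratton, A. Sartenaer, and J. Tshimanga. On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides. *SIAM J. Optim.*, 2011.
- R. Jiang, Q. Jin, and A. Mokhtari. Online learning guided curvature approximation. *COLT*, 2023.
- K. Kahl and H. Rittich. The deflated conjugate gradient method: convergence, perturbation and accuracy. *Linear Algebra Appl.*, 2017.
- M. Khodak, E. Chow, M.-F. Balcan, and A. Talwalkar. Learning to relax: setting solver parameters across a sequence of linear system instances. *ICLR*, 2024.
- M. Khodak, M. K. Jung, B. Wynne, E. Chow, and E. Kolemen. One-shot acceleration of transient PDE solvers via online-learned preconditioners. arXiv:2509.08765, 2025.
- E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.
- H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. *NeurIPS*, 2016.
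- J. Morales and J. Nocedal. Automatic preconditioning by limited memory quasi-Newton updating. *SIAM J. Optim.*, 2000.
- R. Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. *SIAM J. Numer. Anal.*, 1987.
- M. Parks, E. de Sturler, G. Mackey, D. Johnson, and S. Maiti. Recycling Krylov subspaces for sequences of linear systems. *SIAM J. Sci. Comput.*, 2006.
- Y. Saad, M. Yeung, J. Erhel, and F. Guyomarc'h. A deflated version of the conjugate gradient algorithm. *SIAM J. Sci. Comput.*, 2000.
- D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM*, 1985.
- K. Soodhalter, E. de Sturler, and M. Kilmer. A survey of subspace recycling iterative methods. *GAMM-Mitt.*, 2020.
- S. Sra. Positive definite matrices and the S-divergence. *Proc. Amer. Math. Soc.*, 2016.
- M. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.
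- N. Young. On-line file caching. *Algorithmica*, 2002.

## A Related work and comparisons

**Recycling.** Kahl and Rittich (2017) bound the convergence of deflated CG in terms of the quality of a given subspace. Diouane et al. (2026) compare deflation with spectral preconditioning built from given spectral information. Carlberg et al. (2016) propose a truncation rule and bound the distance between its subspace and an ideal one. Morales and Nocedal (2000) and Gratton et al. (2011) build limited-memory preconditioners from earlier solves, and Algorithm 2 belongs to that family. Our results add a bound on the cumulative cost of finding and keeping the information that such methods use.

**Online learning.** Khodak et al. (2024, 2025) select among finitely many solver configurations using only the cost as feedback. We use richer feedback to compete with a much larger class. Jiang et al. (2023) and Gao et al. (2025) learn Hessian approximations or scaling matrices within one optimization run. Online PCA (Warmuth and Kuzmin, 2008) competes with the best subspace under bounded projection losses. The vectors relevant here have norm up to $\sqrt\kappa$, so a direct reduction would cost a power of $\kappa$.

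**Borrowed ideas.** The polynomial in Lemma 2.1 follows the outlier analysis of Axelsson and Lindskog (1986). Our eviction step applies the shrinkage of Frequent Directions (Liberty, 2013) to $\log H$. Luo et al. (2016) used that sketch for online Newton steps. The accounting resembles that of paging and file caching (Sleator and Tarjan, 1985; Young, 2002). Log-determinant potentials are classical in quasi-Newton analysis (Byrd and Nocedal, 1989), and the one in Appendix D is the S-divergence (Sra, 2016).

**Lower bounds.** Dereziński et al. (2026) prove the randomized $\Omega(\sqrt\kappa\log(1/\varepsilon))$ bound for one SPD system, which corresponds to $s_t=0$ in Theorem 4.1. They also treat large outliers, whose cost is additive. Our addition is the multiplicative cost of small outliers. Reducing adaptive queries to block Krylov spaces by rotation invariance follows Chewi et al. (2024).

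## B Proof of Lemma 2.1

Let $B_k$ be the compression of $B$ to the $k$-dimensional Krylov space. CG on $B_kz=r_0$ has the same residuals $r_0,\dots,r_{k-1}$. Also $\|r_0\|_{B_k^{-1}}\le\|r_0\|_{B^{-1}}$, because their squares maximize $2z^\top r_0-z^\top Bz$ over nested spaces. By the optimality of CG, every polynomial $q$ of degree at most $k-1$ with $q(0)=1$ satisfies
$$\|r_{k-1}\|\le\sqrt{\theta_k}\,\|r_{k-1}\|_{B_k^{-1}}\le\sqrt{\theta_k}\,\max_j|q(\theta_j)|\,\|r_0\|_{B^{-1}}.$$
Hence $\max_j|q(\theta_j)|>2e^{-L}$. We suppose that the lemma fails and construct a $q$ contradicting this.

Rescale so that $\beta=1$. Let $\ell=|\{j:\theta_j>1\}|$, $J=\{j:\theta_j<w^{-2}\}$, and $N=\lfloor w\rfloor$. With $C_N$ the Chebyshev polynomial of degree $N$, put
$$p(\lambda)=\frac{1-C_N(1-2\lambda)}{2N^2\lambda}.$$
This polynomial has degree $N-1$, with $p(0)=1$ and $0\le\lambda p(\lambda)\le N^{-2}$ on $[0,1]$. For $j\in J$, the factor $(1-\lambda/\theta_j)p(\lambda)$ therefore has degree $N$, vanishes at $\theta_j$, and has modulus at most $1/(N^2\theta_j)$ on $[w^{-2},1]$. For $\theta_j>1$, the factor $1-\lambda/\theta_j$ has modulus at most one there.

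These factors leave $D=k-1-\ell-N|J|$ degrees. The ratio $u=N/w$ lies in $[\frac12,1]$, so $2u-2\log u\le\log12$. Failure of the lemma thus gives
$$D\ge\frac w2\Big(L+\sum_{j\in J}\log\frac1{N^2\theta_j}\Big)>0.$$
The degree-$D$ Chebyshev polynomial for $[w^{-2},1]$, normalized to equal one at zero, is bounded on that interval by
$$2\Big(\frac{w-1}{w+1}\Big)^D\le2e^{-2D/w}\le2e^{-L}\prod_{j\in J}N^2\theta_j.$$
Its product with the factors above has modulus at most $2e^{-L}$ at every Ritz value, a contradiction. ∎

## C Deflation proofs

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, let $\dim\mathcal S\le r$, and let $\alpha_{\mathcal S}\le\beta_{\mathcal S}$ be the extreme nonzero eigenvalues of $A^{\mathcal S}$. The matrix $A-A^{\mathcal S}$ is positive semidefinite of rank at most $r$. Together with (1) and Weyl's inequalities, this gives
$$A\succeq\alpha_{\mathcal S}(I-\Pi_{\mathcal S}),\qquad\lambda_1\le\alpha_{\mathcal S}\le\lambda_{r+1},\qquad\lambda_{n-r}\le\beta_{\mathcal S}\le\lambda_n.\tag{2}$$

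### C.1 The potential

Let $S$ and $Q$ be orthonormal bases of $\mathcal S$ and $\mathcal S^\perp$. Define
$$\Phi_{\mathcal S}(H)=\log\det(\Lambda S^\top H^{-1}S)=\dim\mathcal S\cdot\log\Lambda+\log\det(Q^\top HQ)-\log\det H,\tag{3}$$
where the second equality is the Schur complement identity. Set $\Psi_{\mathcal S}(H)=\Phi_{\mathcal S}(H)+\frac r{m+1}\log\det H$.

Between solves the algorithm has $I\preceq H\preceq\Lambda I$ and $\operatorname{rank}(H-I)\le m$. Hence $0\le\Psi_{\mathcal S}(H)\le2r\log\Lambda$.

**Lemma C.1.** *If $I\preceq H\preceq\Lambda I$, then $\Psi_{\mathcal S'}(H)\le\Psi_{\mathcal S}(H)+2d(\mathcal S,\mathcal S')$.*

*Proof.* Let $Z=\sqrt\Lambda H^{-1/2}$ and write $\operatorname{vol}(X)=\det(X^\top X)^{1/2}$, so that $\Phi_{\mathcal S}(H)=2\log\operatorname{vol}(ZS)$. Split $ZS'=X+Y$, with $X=ZS(S^\top S')$ and $Y=Z(I-\Pi_{\mathcal S})S'$.

Put $M=\max\{(X^\top X)^{1/2},1\}$. The singular values of $ZS$ are at least one and dominate those of $X$, so $\det M\le\operatorname{vol}(ZS)$. Since $\|XM^{-1}\|\le1$ and $\|M^{-1}\|\le1$,
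$$\operatorname{vol}(ZS')=\operatorname{vol}(XM^{-1}+YM^{-1})\det M\le\operatorname{vol}(ZS)\prod_i(1+\sigma_i(Y)).$$
The claim follows from $\|Z\|\le\sqrt\Lambda$. ∎

**Lemma C.2.** *Let $m\ge r/\gamma$, $\Lambda=3\kappa/\gamma$, $\dim\mathcal S\le r$, and $w_*=w_t(\mathcal S)$. For any $\eta>0$, step $t$ of Algorithm 1 changes $\Psi_{\mathcal S}$ by at most*
$$\eta\big[\tfrac12w_*L-(1-2\gamma-\eta w_*)k'\big].$$

*Proof.* If $k'=0$ nothing changes and the bound is nonnegative. Otherwise put $g=\eta k'$. By the definition of $w$, the claimed bound equals
$$g\,(w_*/w-1+2\gamma).\tag{4}$$
If $w\le1$, nothing changes and (4) is nonnegative. So assume $w>1$, and define $V$ as in step 3 whatever the size of $J$.

*Properties of $V$.* Put $x_j=w^2\theta_j/\beta<1$ for $j\in J$. We have $y_j\perp\mathcal W$ and $Ry_j-y_j\in\mathcal W$, so
$$V^\top AV=\beta I,\qquad V^\top(I-\Pi_{\mathcal W})V=\operatorname{diag}(w^2/x_j).\tag{5}$$
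The number $\beta$ is the $(r+1)$st largest Ritz value of $A^{\mathcal W}\preceq A$, so $\beta\le\lambda_{n-r}\le\beta_{\mathcal S}$. By (2),
$$V^\top(I-\Pi_{\mathcal S})V\preceq w_*^2I,\qquad V^\top V\preceq\kappa I.\tag{6}$$
If $|J|>r$, some unit vector $c$ has $Vc\perp\mathcal S$. Then (5) and (6) give $w\le\|Vc\|\le w_*$, so again nothing changes and (4) is nonnegative. Assume from now on that the update is made.

*The step size.* The initial deflated residual has $B^{-1}$-norm $\|A^{-1}b-x_0\|_A\le\|b\|/\sqrt{\lambda_1}$, where $B$ is $A^{\mathcal W}$ on $\mathcal W^\perp$. Also $\theta_k\le\lambda_n$ and $\|r_{k-1}\|>\varepsilon\|b\|$. Lemma 2.1 therefore applies. Because $k'=\frac w2(L+2g)$, it yields
$$2g\le\sum_{j\in J}\log\frac{12}{x_j}\le2\sum_{j\in J}\log\Big(1+\frac3{x_j}\Big).$$
Since $H^{-1}\succeq I-\Pi_{\mathcal W}$, (5) shows that adding $aVV^\top$ raises $\log\det H$ by at least $\sum_{j\in J}\log(1+aw^2/x_j)$. Hence the required $a$ exists, and
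$$aw^2\le3,\qquad|J|\log(1+aw^2)\le g.\tag{7}$$

*Insertion.* Suppose $w_*\le w$. Since $Q^\top HQ\succeq I$, (6) shows that $\log\det(Q^\top HQ)$ increases by at most
$$|J|\log(1+aw_*^2)\le\frac{w_*}w|J|\log(1+aw^2)\le\frac{w_*}wg.$$
Here we used (7) and the fact that $\log(1+u^2)/u$ increases on $(0,\sqrt3]$. By (3), $\Phi_{\mathcal S}$ changes by at most $g(w_*/w-1)$. If $w_*>w$ the same bound holds, because increasing $H$ cannot increase $\Phi_{\mathcal S}$. The second term of $\Psi_{\mathcal S}$ increases by at most $\gamma g$.

*Capping.* We have $u\le3\log(1+u)$ on $[0,3]$, so (6) and (7) give $\operatorname{tr}(aVV^\top)\le a|J|\kappa\le3\kappa g$. The matrix being capped is at most $\Lambda I+aVV^\top$. Capping thus lowers $\log\det H$ by at most $\operatorname{tr}(aVV^\top)/\Lambda\le\gamma g$. It does not raise $\log\det(Q^\top HQ)$, so $\Psi_{\mathcal S}$ increases by at most $\gamma g$.

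*Eviction.* The new matrix is at least $H/\sigma$, so $\Phi_{\mathcal S}$ increases by at most $r\log\sigma$. The largest $m+1$ eigenvalues are divided by $\sigma$ and no eigenvalue grows, so $\log\det H$ falls by at least $(m+1)\log\sigma$. Thus $\Psi_{\mathcal S}$ does not increase.

Adding the three contributions gives (4). ∎

### C.2 Proof of Theorem 2.1

The potential starts at $\Psi_{\{0\}}(I)=0$ and ends nonnegative. Apply Lemma C.1 at each change of comparator and Lemma C.2 at each solve. Since $\eta w_t(\mathcal S_t)\le\gamma$,
$$(1-3\gamma)\sum_tk_t'\le\sum_t\tfrac12w_t(\mathcal S_t)L+\frac2\eta\sum_td(\mathcal S_{t-1},\mathcal S_t).$$
Now use $k_t\le k_t'+r+1$ and $(1-3\gamma)^{-1}\le1+6\gamma\le2$. For a fixed subspace the total movement is at most $r\log(1+\sqrt\Lambda)\le\frac r2\log(4\Lambda)$. ∎

### C.3 Proof of Corollary 2.1

Let $K_t=\sum_{s\le t}k_s'$. We may assume $K_T\ge1$ and ignore the steps with $K_t=0$. Divide Lemma C.2 by $\eta_t$ and sum. The potential lies in $[0,2r\log\Lambda]$ and $1/\eta_t$ is nondecreasing, so summation by parts bounds its contribution by $2r\log\Lambda/\eta_T=2\gamma K_T$. Since $\sum_tk_t'/K_t\le1+\log K_T$,
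$$(1-4\gamma)K_T\le\sum_t\tfrac12w_t(\mathcal S)L+\frac{r\log\Lambda}\gamma(1+\log K_T)\max_tw_t(\mathcal S).$$
By (1), deflation never increases the condition number, so $K_T\le T\sqrt\kappa L$. Finally, $(1-4\gamma)^{-1}\le1+8\gamma\le2$. ∎

### C.4 Proof of Corollary 2.2

By (1), $A^{\mathcal S}$ is monotone and homogeneous in $A$. Hence $w_t(\mathcal S)$ and $w_{t-1}(\mathcal S)$ differ by a factor at most $e^{\delta_t/2}$, and so do their minima. Start with an optimal subspace for $A_1$. Replace it by the current optimum whenever the sum of the $\delta_t$ since the last choice exceeds $\gamma$. Then $w_t(\mathcal S_t)\le e^\gamma w_t^*$, and at most $1+\gamma^{-1}\sum_t\delta_t$ subspaces are chosen. Each adds movement at most $\frac r2\log(4\Lambda)$, so Theorem 2.1 gives the first claim.

For the second claim, let $\mathcal S$ be spanned by the $r$ lowest and $r$ highest eigenvectors of $A$. Then $w_t(\mathcal S)^2=\lambda_{n-r}(A_t)/\lambda_{r+1}(A_t)$, which is at most $(w_t^*)^2$ by (2). Apply Theorem 2.1 to this fixed subspace. ∎

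## D Preconditioning proofs

Define
$$\Phi(H,P)=\log\det\frac{H+P}2-\frac12\log\det H-\frac12\log\det P.$$
This is nonnegative by concavity of $\log\det$. It is unchanged when both arguments are inverted or undergo the same congruence. With $\|\cdot\|_1$ the trace norm, let
$$\Psi(H,P)=\Phi(H,P)+\tfrac r{m+1}\|\log H\|_1.$$

**Lemma D.1.** *Let $V$ have independent columns, let $C\succeq0$, and set $\Theta=(V^\top H^{-1}V)^{-1}$. Suppose $\Theta+C\preceq\tau I$ and $V^\top P^{-1}V\preceq I/u$, where $\tau,u>0$. If adding $VCV^\top$ to $H$ raises $\log\det H$ by $g$, then it changes $\Psi$ by at most*
$$\frac g2\cdot\frac{\tau-u}{\tau+u}+\frac{rg}{m+1}.$$

*Proof.* For SPD $X$,
$$c^\top(V^\top X^{-1}V)^{-1}c=\min\{y^\top Xy:V^\top y=c\}.\tag{8}$$
Hence $(V^\top(H+P)^{-1}V)^{-1}\succeq\Theta+uI$. Put $Z_\sigma=\Theta+\sigma C\preceq\tau I$ for $\sigma\in[0,1]$. The matrix determinant lemma gives $g=\int_0^1\operatorname{tr}(CZ_\sigma^{-1})\,d\sigma$. It also bounds the increase of $\log\det(H+P)$ by
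$$\int_0^1\operatorname{tr}\big(C(Z_\sigma+uI)^{-1}\big)\,d\sigma\le\frac\tau{\tau+u}\,g.$$
Subtracting $g/2$ bounds the change of $\Phi$. No ordered eigenvalue of $H$ decreases, so $\|\log H\|_1$ increases by at most $g$. ∎

**Lemma D.2.** *If $P$ is admissible, neither clipping nor eviction increases $\Psi(H,P)$. For all SPD $P,P'$ we have $\Psi(H,P')\le\Psi(H,P)+\frac12d(P,P')$.*

*Proof.* Vary one eigenvalue $h$ of $H$, with unit eigenvector $y$. The derivative of $\Phi$ is $y^\top(H+P)^{-1}y-1/(2h)$. Because $I/\Lambda\preceq P\preceq\Lambda I$, this is nonnegative for $h\ge\Lambda$ and nonpositive for $h\le1/\Lambda$. Clipping therefore increases neither term of $\Psi$.

For eviction, let the shrinkage grow continuously from $0$ to $s$. Along this path put $E=\operatorname{sign}(\log H)$ and $N_P=H^{1/2}(H+P)^{-1}H^{1/2}$. Except at finitely many points, the derivative of $\Phi$ is
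$$-\operatorname{tr}\big(E(N_I-\tfrac12I)\big)-\operatorname{tr}\big(E(N_P-N_I)\big).$$
The first term is nonpositive, since $h/(h+1)-\frac12$ has the sign of $\log h$. The matrix $N_P-N_I$ has rank at most $r$ and norm at most one, so the second term is at most $r$. Thus $\Phi$ increases by at most $rs$, while $\|\log H\|_1$ falls by at least $(m+1)s$.

For the last claim, use congruence to assume $P=I$ and $P'=e^X$. Along $P_\sigma=e^{\sigma X}$, the derivative of $\Phi$ is
$$\operatorname{tr}\Big(X\big(P_\sigma^{1/2}(H+P_\sigma)^{-1}P_\sigma^{1/2}-\tfrac12I\big)\Big)\le\tfrac12\|X\|_1.\qquad∎$$

### D.1 Proof of Theorem 3.1

Fix a step and write $P=P_t$ and $w_*=w_t(P)\ge1$, so that $A\preceq P^{-1}\preceq w_*^2A$. Recall that $r/(m+1)\le\gamma/8$.

For $B=H^{1/2}AH^{1/2}$, the residual at iteration $k-1$ exceeds $\varepsilon\|b\|/\sqrt\Lambda$. Also $\theta_k\le\Lambda\|A\|$, and the initial residual has $B^{-1}$-norm $\|b\|_{A^{-1}}$. So Lemma 2.1 applies with $L'$.

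Take $\beta=e^{2\gamma}$ and $w=e^{3\gamma/2}/\sqrt\tau$ in that lemma. Each term of its sum has $x=\log(\tau/\theta_j)>\gamma$ and equals $x-\gamma+\log12\le\frac{5x}{2\gamma}$. Hence
$$\sqrt\tau\,k'\le\tfrac12e^{3\gamma/2}\Big(L'+\frac{5\eta k'}{2\gamma}\Big).\tag{9}$$

*Raising.* Let $\xi=w_*\sqrt\tau$. Apply Lemma D.1 to the $v_j$ with $\theta_j<\tau$, taking $C=\tau I-\Theta$ and $u=w_*^{-2}$. Since $\frac{\xi^2-1}{\xi^2+1}\le\xi-1$ for all $\xi\ge0$, the potential changes by at most $\frac g2(\xi-1+\frac\gamma4)$, where $g\le\eta k'$. This also holds, with $g=0$, if the step is skipped.

We may replace $g$ by $\eta k'$ in this bound, because $g<\eta k'$ implies $\xi\ge1$. Indeed, in that case either $\tau=1$ or the step was skipped. As $\operatorname{rank}(H-P)\le m+r$, interlacing shows that at most $m+r$ Ritz values lie below $w_*^{-2}$, so skipping forces $\tau>w_*^{-2}$.

By (9), the choice of $\eta$, and $e^{3\gamma/2}\le2$, raising changes $\Psi$ by at most
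$$\frac\eta2\Big[\tfrac12e^{3\gamma/2}w_*L'-(1-\gamma)k'\Big].$$

*Lowering.* Let $H'\succeq H$ be the raised matrix. Let $V$ collect the $v_j$ with $\theta_j>e^\gamma$, and put $Y=AV$. Then $Y^\top V=I$ and $Y^\top PY\preceq I$. Applying (8) to $H'^{-1}$ and $Y$, with test vector $Vc$, gives
$$(Y^\top H'Y)^{-1}\preceq V^\top H^{-1}V=\operatorname{diag}(1/\theta_j).$$
Lemma D.1 therefore applies to the pair $(H'^{-1},P^{-1})$ and the columns $Y$, with $e^{-\gamma}$ in place of $\tau$ and $u=1$. The log-determinant increase is $g^+\ge\sum_j\log_+(e^{-\gamma}\theta_j)\ge\gamma\ell$. So $\Psi$ changes by at most
$$g^+\Big(\frac\gamma8-\frac12\tanh\frac\gamma2\Big)\le-\frac{\gamma g^+}{10}\le-\frac\eta2\ell.$$

*Summation.* The potential starts at $\Psi(I,I)=0$ and ends nonnegative. Using Lemma D.2 and $k'+\ell\ge k-1$,
$$(1-\gamma)\sum_t(k_t-1)\le e^{3\gamma/2}\sum_t\tfrac12w_t(P_t)L'+\frac1\eta\sum_td(P_{t-1},P_t).$$
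For $\gamma\le\frac14$ we have $e^{3\gamma/2}/(1-\gamma)\le1+4\gamma$ and $5/(1-\gamma)\le7$. ∎

## E Lower bound proofs

Fix $s\le r$. Let $\mu_j=j^2/\kappa$ for $j=1,\dots,s$, and let $\mathcal E=\{\mu_1,\dots,\mu_s\}\cup[w^{-2},1]$. The assumptions of Section 4 imply $\mu_j\le w^{-2}/2$, $\varepsilon\le1/(64r^2)$, and $e_s>1$.

**Lemma E.1.** *There is a finitely supported probability measure $\nu$ on $\mathcal E$ such that $\int q^2\,d\nu\ge4\varepsilon^2$ for every real polynomial $q$ with $q(0)=1$ and $\deg q<e_s$.*

*Proof.* Suppose $q(0)=1$ and $|q|\le2\varepsilon$ on $\mathcal E$. At zero, the Lagrange basis polynomials of the nodes $\mu_j$ have modulus
$$\frac{2(s!)^2}{(s-j)!\,(s+j)!}\le2.$$
The interpolant of $q$ on these nodes is therefore at most $4s\varepsilon\le\frac12$ in modulus at zero. Hence the divided difference satisfies
$$|q[0,\mu_1,\dots,\mu_s]|\ge\frac1{2\prod_j\mu_j}\ge\frac12\Big(\frac\kappa{r^2}\Big)^s.$$

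We bound the same quantity from above by integrating over the circle $|\lambda|=w^{-2}$. On this circle the distances to $w^{-2}$ and to $1$ sum to at most $1+3w^{-2}$. It therefore lies within the Bernstein ellipse of $[w^{-2},1]$ whose parameter $\rho$ satisfies $\cosh\log\rho=\frac{1+3w^{-2}}{1-w^{-2}}$, and $\rho\le e^{4/w}$. Bernstein's inequality says that within this ellipse a polynomial is at most $\rho^{\deg q}$ times its maximum on the interval. Thus
$$|q[0,\mu_1,\dots,\mu_s]|=\bigg|\frac1{2\pi i}\oint\frac{q(\lambda)\,d\lambda}{\lambda\prod_j(\lambda-\mu_j)}\bigg|\le2\varepsilon\,e^{4\deg q/w}(2w^2)^s.$$
Combining the two estimates gives
$$\deg q\ge\frac w4\Big(\log\frac1{4\varepsilon}+s\log\frac\kappa{2r^2w^2}\Big)\ge\frac w4\Big(\frac L4+\frac s2\log\kappa\Big)\ge e_s.$$

So on polynomials of degree below $e_s$, with the supremum norm on $\mathcal E$, evaluation at zero has norm at most $1/(2\varepsilon)$. The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. We can therefore write $q(0)=\sum_ic_iq(\lambda_i)$ with finitely many $\lambda_i\in\mathcal E$ and $\sum_i|c_i|\le1/(2\varepsilon)$. Take $\nu$ proportional to $|c_i|$ and apply Cauchy–Schwarz. ∎

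Let $D_0$ be the diagonal matrix listing each point of $\operatorname{supp}\nu\cup\{\mu_1,\dots,\mu_s\}$ once, and let $f$ have entries $\sqrt{\nu(\{\lambda\})}$. Then $\|f\|=1$ and
$$\|q(D_0)f\|\ge2\varepsilon\qquad\text{whenever }q(0)=1\text{ and }\deg q<e_s.\tag{10}$$

### E.1 Proof of Theorem 4.1

Put $h=\lceil e_s\rceil-2\ge0$. Let $D=D_0\oplus D_1$, where $D_1$ has $h+2$ distinct eigenvalues in $[w^{-2},1]$, each of multiplicity at least $N$. Extend $f$ by zeros. For a Haar-random orthogonal matrix $O$, set $A=O^\top DO$ and $b=O^\top f$. We show that an algorithm making at most $h$ products succeeds with probability tending to zero as $N\to\infty$, uniformly over algorithms.

Fix the algorithm's random seed. Call its queries $v_1,\dots,v_h$ and its output $v_{h+1}$. We reveal $O$ gradually: first $O^\top f$, and then, for each $i$, the vectors $Ov_i$ and $O^\top(DOv_i)$. By invariance of Haar measure, $O$ remains uniform among the orthogonal matrices consistent with what has been revealed.

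Consequently, if $v_i$ has a component orthogonal to the revealed domain, the image of that component has a uniform direction orthogonal to the revealed range. We may generate this direction by projecting a fresh standard Gaussian vector $z_i$. By induction, the revealed range after $i$ products lies in
$$\operatorname{span}\{D^jf,\ D^jz_l:\ 0\le j\le i,\ 1\le l\le i\}.$$
It follows that
$$O(b-Av_{h+1})=q(D)f+z,\qquad z=\sum_{l=1}^{h+1}p_l(D)z_l,$$
where $q(0)=1$ and all the polynomials have degree at most $h+1<e_s$.

We claim that, with probability tending to one, every $z$ of this form has at most half its norm in the first block. By the law of large numbers, the Gram matrix of the $z_l$ on each eigenspace of $D_1$ is at least $\frac N2I$ with probability tending to one. On that event,
$$\|z\|^2\ge\frac N2\sum_l\sum_\lambda p_l(\lambda)^2,$$
where $\lambda$ ranges over the distinct eigenvalues of $D_1$. These $h+2$ values determine $p_l$. The squared norm of the first block of $z$ is therefore at most the double sum times a finite random constant whose law does not depend on $N$. This proves the claim.

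Since $y=q(D)f$ lies in the first block, (10) now gives
$$\|y+z\|^2\ge\|y\|^2-\|y\|\|z\|+\|z\|^2\ge\tfrac34\|y\|^2>\varepsilon^2,$$
so the algorithm fails.

Finally, draw the $T$ instances independently, with $s=s_t$ and a common large dimension. For each instance, the others serve only as independent randomness. The probability of solving it with at most $h$ products is then at most $\frac16$. An algorithm that succeeds with probability $\frac23$ must make at least $h+1\ge e_{s_t}-1$ products on that instance with probability at least $\frac12$. Summing over $t$ completes the proof. ∎

### E.2 Proof of Theorem 4.2

Take $s=r$ and alternate between the systems $(D_0\oplus2I,\ f\oplus0)$ and $(2I\oplus D_0,\ 0\oplus f)$. Deflating the $r$ outlier coordinates of both blocks leaves eigenvalues in $[w^{-2},2]$, which gives the subspace $\mathcal S$.

We show by induction that the recycled subspace always lies in the block where the current matrix is $2I$. This holds initially, when the subspace is trivial. When it holds, deflated CG coincides with CG on $(D_0,f)$, so by (10) it takes $k\ge e_r\ge m$ iterations.

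The searched space is then the orthogonal sum of the recycled subspace and a $k$-dimensional subspace of the other block. Its Ritz values, ordinary or harmonic, equal $2$ on the former and are at most $1$ on the latter. The rule therefore keeps only vectors from the latter block, on which the next matrix is $2I$. ∎
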